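# Competing with Every Mirror Descent Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of Online Mirror Descent (OMD) depends on its regularizer, and a master algorithm can compete with the best member of a finite list of regularizers. We ask what it costs to compete with the realized loss of *all* regularizers at once. For lazy OMD this is ordinary regret minimization. For agile OMD with step size $1/\sqrt T$, dynamic regret bounds give $T^{3/4}$. We show that the true cost depends on the shape of the domain. On the Euclidean ball, we give an algorithm with regret $O(\sqrt T\ln^2T)$ in every dimension. It uses one gradient and $O(d\ln T)$ operations per round, and in high dimension its rate is optimal, including the squared logarithm. On a high-dimensional simplex, the optimal regret is $\Theta(\min\{T,T^{3/4}\sqrt{\ln d}\})$, even against regularizers whose worst-case guarantee has the same order as that of negative entropy. Both results extend, with matching bounds, to all step sizes between $1/\sqrt T$ and $1$.

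## 1 Introduction

Online Convex Optimization (OCO) offers many algorithms for the same task, and the one that does best on a given data stream is known only afterwards. Masoudian et al. [15] address this with a master algorithm that runs $K$ gradient-based optimizers as experts. Their main application is learning the best OMD regularizer, which they test on the Euclidean ball and the simplex. They leave infinite families for future work.

**OCO Setting.** In round $t$, the learner plays $x_t$ in a compact convex set $\mathcal D\subset\mathbb R^d$, pays a convex cost $f_t(x_t)$, and observes $\nabla_t=\nabla f_t(x_t)$. As in [15], every expert receives the surrogate cost $\langle\nabla_t,\cdot\rangle$. Writing $u_t$ for the decisions of an expert $u$, we define the regret against a family $\mathcal M$ as

$$
\mathcal R_T(\mathcal M)=\sup_{u\in\mathcal M}\sum_{t=1}^T\langle\nabla_t,x_t-u_t\rangle .
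$$

By convexity, this bounds $\sum_t(f_t(x_t)-f_t(u_t))$. For linear costs, $u_t$ is exactly what the expert would play if run alone. The benchmark is the expert's realized loss, which can be far below both its worst-case guarantee and the loss of every fixed point.

We take $\mathcal M$ to contain every strongly convex regularizer. Such a regularizer is chosen in hindsight, so it can encode the whole gradient sequence. Our aim is to determine how much of this knowledge the OMD update can exploit. For step size $1/\sqrt T$ and large $d$, the answers are as follows.

| Family | Domain | Optimal regret |
|---|---|---|
| Lazy OMD | any | that of competing with fixed points |
| Agile OMD | Euclidean ball | $\Theta(\sqrt T\ln^2T)$ |
| Agile OMD | simplex | $\Theta(\min\{T,T^{3/4}\sqrt{\ln d}\})$ |
| Agile OMD | worst convex subset of the ball | $T^{3/4}$ up to logarithms |

The first row follows from known work. The other three are our contribution.

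### 1.1 Related Works

Hedge competes with $K$ regularizers at cost $O(\sqrt{T\ln K})$ [8, 15]. Regularizers with nearly optimal worst-case guarantees are constructed in [5, 17]. These guarantees are relative to fixed points, so they do not bound $\mathcal R_T(\mathcal M)$ for agile experts.

The closest formulation is that of Han, Rakhlin and Sridharan [9]. They compete with Follow the Regularized Leader strategies indexed by a shift and a step-size schedule, and they suggest gradient descent methods as a further target.

For all agile regularizers, the best earlier bound we know of uses only that an expert with step size $\eta$ has path length at most $\eta T$. Dynamic regret methods then give $O(T\sqrt\eta)$ on Euclidean domains [19, 21], and the same up to logarithms on the simplex [1, 10]. The Euclidean bound is optimal against arbitrary paths of that length [19]. We improve it polynomially for OMD paths on the ball.

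Several of our tools have precedents. Removing the outward part of a gradient comes from the constraint reductions of [3, 4]. Features at many time scales appear in [12, 13, 20], and curvature of the domain is exploited in [11]. Our simplex construction uses the hypentropy of [6] and builds a convex function from prescribed gradients, in the spirit of [18].

## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $\mathbb B_2$ for its unit ball, $\Delta(d)$ for the probability simplex, and $a_+=\max\{a,0\}$. The Bregman divergence of $\varphi$ is $B_\varphi(v,u)=\varphi(v)-\varphi(u)-\langle\nabla\varphi(u),v-u\rangle$. The letters $c,C,T_0$ and all implied constants are absolute.

### 2.2 Online Mirror Descent

**Definition 2.1.** Fix a norm $\|\cdot\|$. An OMD expert has a nonempty compact convex feasible set $\mathcal K\subseteq\mathcal D$ and a continuous regularizer $\varphi$ that is $1$-strongly convex on $\mathcal K$. With step size $\eta$, its update rule is one of

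$$
\begin{aligned}
\text{Agile:}\quad &u_{t+1}=\arg\min_{u\in\mathcal K}\ \eta\langle\nabla_t,u\rangle+B_\varphi(u,u_t),\\
\text{Lazy:}\quad &u_t=\arg\min_{u\in\mathcal K}\ \eta\Big\langle\sum_{r<t}\nabla_r,u\Big\rangle+\varphi(u).
\end{aligned}
$$

An agile expert may start anywhere in $\mathcal K$, and $\varphi$ must be differentiable at its iterates. We call an expert *full* if $\mathcal K=\mathcal D$.

Smaller feasible sets cover, for example, experts that guess the diameter of the domain or restrict themselves to the positive orthant.

### 2.3 Problem Statement

Let $\mathcal M_\eta$ be the family of all agile experts with step size $\eta$. By rescaling $\varphi$, it also contains those with smaller step sizes. Let $\mathcal V_T(\mathcal D,\eta)$ be the infimum, over possibly randomized learners, of the worst-case expected value of $\mathcal R_T(\mathcal M_\eta)$. Our goal is to determine $\mathcal V_T$.

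The lazy version needs no new algorithm, because lazy OMD never beats the best fixed point [7].

**Proposition 2.2.** *On every sequence, the regret against all lazy experts equals the regret against all fixed points of $\mathcal D$.*

A short proof is included in Appendix A.

## 3 Proposed Methods

### 3.1 Assumptions

We assume $\|\nabla_t\|_*\le1$ and $T^{-1/2}\le\eta\le1$. The norm is $\ell_1$ in the results on the simplex and Euclidean in all other results. We assume no bound on the range or the smoothness of the regularizers.

### 3.2 Multiscale Master Descent

**Overview.** Our algorithm for the ball, Multiscale Master Descent (MMD), simulates no expert. It splits each gradient step into an outward push $\tau_tx_t$ and a residual $\xi_t$. Since the ball is curved, the push penalizes every expert that is far from $x_t$. An expert can therefore get ahead only through the residuals.

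MMD follows discounted sums of the residuals at several scales. The discounting is driven by the amount of push, and the analysis averages the expert's past decisions on this same clock.

---

**Algorithm 1: Multiscale Master Descent (MMD)**

**Input:** step size $\eta$.

**Initialization:** Let $J=1+\lceil2\log_2(1/\eta)\rceil$, $\lambda=750J$ and $c_1=0$. For $j=1,\dots,J$, let $\ell_j=2^{-j-1}$ and $e_1^j=0$.

**For** $t=1,\dots,T$:

1. Set $z_t=c_t+\lambda\sum_je_t^j$ and play $x_t=z_t/\max\{1,|z_t|\}$.
2. Observe $\nabla_t$ and set $w_t=-\eta\nabla_t$.
3. Set $\tau_t=\eta^2+\langle w_t,x_t\rangle_+\mathbf 1\{|z_t|>1\}$ and $\xi_t=w_t-\tau_tx_t$.
4. For each $j$, set $\beta_t^j=\tau_t/(\ell_j+\tau_t)$ and $e_{t+1}^j=(1-\beta_t^j)(e_t^j+\xi_t)$.
5. Set $c_{t+1}=c_t+\beta_t^1(x_t-c_t)$.

---

**Theorem 3.1.** *On $\mathbb B_2$, in every dimension and on every gradient sequence, MMD ensures*

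$$
\mathcal R_T(\mathcal M_\eta)\le1800J^2\eta T=O\big(\eta T\ln^2(e/\eta)\big).
$$

The proof is in Appendix B.

**Remark 3.2.** MMD is deterministic and uses $O(dJ)$ time and memory per round. Fixed points belong to $\mathcal M_\eta$, so the theorem also bounds the usual regret.

### 3.3 Learning the Best Regularizer and Step Size

Running a few copies of MMD under a master of the kind used in [15] removes the input $\eta$.

**Corollary 3.3.** *On $\mathbb B_2$, one algorithm with $O(d\ln^2(eT))$ operations per round ensures $\mathcal R_T(\mathcal M_\eta)=O(\eta T\ln^2(e/\eta))$ simultaneously for all $\eta\in[T^{-1/2},1]$.*

## 4 Lower Bounds

The instances behind this section are constructed in Appendix C.

**$\mathbb B_2$ Domain.** The squared logarithm in Theorem 3.1 is necessary.

**Theorem 4.1.** *If $d\ge7T$, then*

$$
\mathcal V_T(\mathbb B_2,\eta)=\Theta\big(\eta T\ln^2(e/\eta)\big).
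$$

*The lower bound already holds against projected gradient descent on polytopes in $\mathbb B_2$.*

**Simplex Domain.** Here the path-length bound cannot be improved.

**Theorem 4.2.** *If $T\ge T_0$ and $d\ge T^2$, then*

$$
\mathcal V_T(\Delta(d),\eta)=\Theta\big(T\min\{1,\sqrt{\eta\ln d}\}\big).
$$

*The lower bound already holds against full experts with $C^2$ regularizers satisfying $B_\varphi\le C\ln d$ on $\Delta(d)\times\Delta(d)$.*

**Remark 4.3.** Each of these experts has the usual regret guarantee $O(\eta^{-1}\ln d+\eta T)$, the same as for negative entropy. With the standard tuning $\eta=\sqrt{\ln d/T}\le1$, all of them have optimal worst-case regret. Yet every learner can be forced to trail the best of them by $\Omega((T\ln d)^{3/4})$.

**Other Euclidean Domains.** The Euclidean norm alone does not give the fast rate.

**Proposition 4.4.** *If $T\ge T_0$, there is a compact convex $\mathcal D\subset\mathbb B_2$ in dimension $2T+3$ with*

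$$
\mathcal V_T(\mathcal D,\eta)=\Omega\big(T\sqrt\eta/\ln^{3/2}(e/\eta)\big).
$$

Against the same experts, a learner allowed to play in all of $\mathbb B_2$ achieves the bound of Theorem 3.1.

## 5 Discussion and Future Work

At step size $1/\sqrt T$, competing with every agile regularizer on the ball costs only a factor $\ln^2T$ more than competing with fixed points. On the simplex it costs a polynomial factor.

Three questions remain. First, our lower bounds use a dimension that grows with $T$, and we have not determined the rates in fixed dimension. Second, the lower bound on the ball uses smaller feasible sets, so fewer logarithms may suffice against full experts alone. The polynomial separation between ball and simplex holds for full experts as well. Third, it would be interesting to characterize all domains that admit regret $\sqrt T$ up to logarithms.

## Appendix A. Background

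**Agile OMD.** The optimality condition of the update and the three-point identity give $\|u_{t+1}-u_t\|\le\eta$ and the standard inequality

$$
B_\varphi(v,u_{t+1})-B_\varphi(v,u_t)\le-\eta\langle\nabla_t,u_t-v\rangle+\eta^2/2\qquad(v\in\mathcal K).\tag{A.1}
$$

For the quadratic regularizer, a given sequence $u_1,\dots,u_{T+1}$ is the trajectory on $\mathcal K=\operatorname{conv}\{u_s\}$ whenever

$$
\langle u_{t+1}-u_t,u_{t+1}-u_s\rangle\le-\eta\langle\nabla_t,u_{t+1}-u_s\rangle\qquad(t\le T,\ s\le T+1).\tag{A.2}
$$

This is the optimality condition for Euclidean projection.

**Lazy OMD (proof of Proposition 2.2).** Let $G_t=\sum_{r\le t}\nabla_r$ and $F_t=\min_{\mathcal K}(\varphi+\eta\langle G_t,\cdot\rangle)$. Evaluating at $u_t$ gives $F_t\le F_{t-1}+\eta\langle\nabla_t,u_t\rangle$. Hence

$$
\eta\sum_t\langle\nabla_t,u_t\rangle\ge F_T-F_0\ge\eta\min_{x\in\mathcal D}\langle G_T,x\rangle .
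$$

Conversely, every fixed point is an expert whose feasible set is a singleton. ∎

**Expert Advice.** We use two standard facts.

- For losses in $[-1,1]$, Hedge with prior $\pi$ and rate $T^{-1/2}$ has regret at most $\sqrt T(\ln(1/\pi_i)+1/2)$ against expert $i$ [2].
- The expected maximum of $M\ge2$ independent sums of $k$ uniform signs is at least $c\min\{k,\sqrt{k\ln M}\}$. This follows from the tail estimates in [16].

## Appendix B. Analysis

### B.1 Auxiliary Lemmas

Fix a gradient sequence and an expert $u\in\mathcal M_\eta$. Unmarked sums over $t$ run from $1$ to $T$. Put

$$
b=\eta\sqrt T\ge1,\qquad X=\sum_t\tau_t|x_t-u_t|^2 .
$$

Removing the outward component of $w_t$ does not increase its norm, so $|\xi_t|\le2\eta$ and $\sum_t|\xi_t|^2\le4b^2$. The definitions also give

$$
\beta_t^j\le\beta_t^{j+1}\le2\beta_t^j,\qquad\beta_t^J\ge\tfrac12,\qquad(1-\beta_t^j)\tau_t=\ell_j\beta_t^j.\tag{B.1}
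$$

Set $\beta_{T+1}^j=1$ and $\xi_{T+1}=0$. For a sequence $v_1,\dots,v_{T+1}$ of vectors or scalars, define

$$
[v]_j^2=\sum_{t=1}^{T+1}\beta_t^j|v_t|^2 .
$$

These norms are nondecreasing in $j$. Finally, let $E_t^j=e_t^j+\xi_t$, $S_j=[E^j]_j$ and $S=\sum_jS_j$.

The first lemma shows that MMD gains $S_j^2$ at scale $j$, up to constants and an additive error, while a slowly moving sequence gains only linearly in $S_j$.

**Lemma B.1.** *For every $j$,*

$$
2\sum_t\langle\xi_t,e_t^j\rangle\ge S_j^2-4b^2.\tag{B.2}
$$

*If $|v_{t+1}-v_t|\le\beta_t^jp_t$ for all $t\le T$, then*

$$
\sum_t\langle\xi_t,v_t\rangle\le S_j\big([v]_j+[p]_j\big).\tag{B.3}
$$

*Proof.* Drop the index $j$. Sum the identity $2\langle\xi_t,e_t\rangle=|E_t|^2-|e_t|^2-|\xi_t|^2$ and use $|E_t|^2-|e_{t+1}|^2\ge\beta_t|E_t|^2$. This gives (B.2). Since $\xi_t=E_t-e_t$ and $e_{t+1}=(1-\beta_t)E_t$, summation by parts gives

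$$
\sum_t\langle\xi_t,v_t\rangle=\sum_{t=1}^{T+1}\beta_t\langle E_t,v_t\rangle-\sum_t(1-\beta_t)\langle E_t,v_{t+1}-v_t\rangle .
$$

Cauchy–Schwarz now gives (B.3). ∎

Define moving averages of the expert, and its deviations from them, by

$$
\bar u_1^j=u_1,\qquad\delta_t^j=u_t-\bar u_t^j,\qquad\bar u_{t+1}^j=\bar u_t^j+\beta_t^j\delta_t^j .
$$

Let $Q=\max_j[\delta^j]_j$.

**Lemma B.2.** *For every $j$, we have $\sum_t\langle\xi_t,\delta_t^j\rangle\le(5S+3b)Q$.*

*Proof.* For $i<J$, let $v=\delta^i-\delta^{i+1}=\bar u^{i+1}-\bar u^i$. Then $[v]_i\le2Q$, and (B.1) gives

$$
|v_{t+1}-v_t|\le\beta_t^i\big(|\delta_t^i|+2|\delta_t^{i+1}|\big).
$$

By (B.3), $\sum_t\langle\xi_t,v_t\rangle\le5S_iQ$. At the last scale, $\beta_t^J\ge1/2$ gives $\sum_t\langle\xi_t,\delta_t^J\rangle\le2\sqrt2\,bQ$. Adding this to the bounds for $i=j,\dots,J-1$ proves the claim. ∎

The next lemma bounds the movement of the expert. It is the only place where the OMD update is used.

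**Lemma B.3 (Main Lemma).** $Q\le20S+22b+2\sqrt X$.

*Proof.* Fix a scale attaining $Q$ and drop its index. Write $\bar u_t=\sum_r\pi_t(r)u_r$, where $\pi_1$ is the point mass at $1$, and $\pi_{t+1}$ is $(1-\beta_t)\pi_t$ plus mass $\beta_t$ at $t$. By strong convexity and Jensen's inequality,

$$
D_t:=\sum_r\pi_t(r)B_\varphi(u_r,u_t)\ge\tfrac12|\delta_t|^2 .
$$

Apply (A.1) with $v=u_r$ and average over $r\sim\pi_{t+1}$. Since $u_t-\bar u_{t+1}=(1-\beta_t)\delta_t$, this gives

$$
D_{t+1}\le(1-\beta_t)D_t+(1-\beta_t)\langle w_t,\delta_t\rangle+\eta^2/2 .
$$

Sum over $t$, using $D_1=0$, $w_t=\xi_t+\tau_tx_t$ and (B.1):

$$
\frac{Q^2}2\le\sum_t\langle\xi_t,\delta_t\rangle-\sum_t\beta_t\langle\xi_t,\delta_t\rangle+\ell\sum_t\beta_t\langle x_t,\delta_t\rangle+\frac{b^2}2 .
$$

The first term is bounded by Lemma B.2. The second is at most $2bQ$ by Cauchy–Schwarz. In the third, write $x_t=(x_t-u_t)+\delta_t+\bar u_t$ and bound the three parts separately.

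- Since $\beta_t\le\tau_t/\ell$, the part $x_t-u_t$ contributes at most $\sqrt{\ell X}\,Q$.
- The part $\delta_t$ contributes at most $\ell Q^2$.
- Since $\beta_t\langle\bar u_t,\delta_t\rangle\le\frac12(|\bar u_{t+1}|^2-|\bar u_t|^2)$, the part $\bar u_t$ telescopes to at most $\ell/2$.

Using $\ell\le1/4$ and $b\ge1$, we obtain

$$
Q^2\le(20S+20b+2\sqrt X)Q+\tfrac52b^2 .
$$

Solving this quadratic inequality proves the lemma. ∎

### B.2 Proof of Theorem 3.1

If $|z_t|>1$, then $\langle\xi_t,x_t\rangle\le0$. Hence $\langle\xi_t,z_t\rangle\le\langle\xi_t,x_t\rangle$ in every round. Moreover, $\tau_t=\eta^2$ unless $|x_t|=1$, so

$$
\tau_t\langle x_t,x_t-u_t\rangle=\frac{\tau_t}2\big(|x_t-u_t|^2+|x_t|^2-|u_t|^2\big)\ge\frac{\tau_t}2|x_t-u_t|^2-\frac{\eta^2}2 .
$$

Combining these two facts with (B.2) gives

$$
\sum_t\langle w_t,u_t-x_t\rangle\le\sum_t\langle\xi_t,u_t-c_t\rangle-\frac X2-\frac\lambda2\sum_jS_j^2+\Big(2\lambda J+\frac12\Big)b^2.\tag{B.4}
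$$

Write $u_t-c_t=\delta_t^1+v_t$ with $v_t=\bar u_t^1-c_t$. Then $|v_1|\le1$ and

$$
v_{t+1}=(1-\beta_t^1)v_t+\beta_t^1(u_t-x_t).
$$

By convexity, $|v_{t+1}|^2\le(1-\beta_t^1)|v_t|^2+\beta_t^1|u_t-x_t|^2$. Summing and using $\beta_t^1\le4\tau_t$ gives $[v]_1^2\le1+4X$. Apply (B.3) with $p_t=|v_t|+|u_t-x_t|$ for $t\le T$ and $p_{T+1}=0$ to get

$$
\sum_t\langle\xi_t,v_t\rangle\le S(2b+6\sqrt X).
$$

Lemmas B.2 and B.3 now yield

$$
\begin{aligned}
\sum_t\langle\xi_t,u_t-c_t\rangle-\frac X2
&\le100S^2+172Sb+66b^2+(16S+6b)\sqrt X-\frac X2\\
&\le228S^2+268Sb+84b^2\\
&\le362S^2+218b^2 .
\end{aligned}
$$

Since $S^2\le J\sum_jS_j^2$ and $\lambda/2=375J$, the negative sum in (B.4) absorbs $362S^2$. Therefore

$$
\eta\sum_t\langle\nabla_t,x_t-u_t\rangle\le(219+1500J^2)\eta^2T .
$$

Dividing by $\eta$ proves the theorem. ∎

### B.3 Proof of Corollary 3.3

Run MMD with $\eta_i=\min\{1,2^i/\sqrt T\}$ for $0\le i\le\lceil\log_2\sqrt T\rceil$. Feed all copies the master's gradients, and play their Hedge average with a prior satisfying $\pi_i\ge2^{-i-1}$.

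Given $\eta$, take the least $i$ with $\eta_i\ge\eta$. Then $2^i/\sqrt T\le2\eta$ and $\mathcal M_\eta\subseteq\mathcal M_{\eta_i}$. Hedge loses $O((i+1)\sqrt T)=O(\eta T)$ to copy $i$, and Theorem 3.1 bounds the regret of that copy. ∎

## Appendix C. Domain Specific Examples

All costs below are linear and drawn independently of the learner, so the lower bounds apply to randomized learners.

### C.1 The Ball: Proof of Theorem 4.1

The upper bound is Theorem 3.1. For the lower bound, let $N=\lceil2/\eta\rceil$ and define

$$
f(i)=\ln^2(1+N)-\ln^2(1+\min\{|i|,N\})\qquad(i\in\mathbb Z).
$$

Index the coordinates by $-N<i<T+N$. There are at most $7T$ of them. Draw independent uniform signs $\sigma_i$ and, for a small constant $\varepsilon$, set

$$
\nabla_t=-\sigma_t\mathbf e_t,\qquad u_t(i)=\varepsilon\eta\,\sigma_if(i-t+1).
$$

We have $|u_t|^2\le2\varepsilon^2\eta^2N\ln^4(1+N)\le C\varepsilon^2\le1$. Every learner has expected loss zero, while $u$ has loss

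$$
-\varepsilon\eta Tf(1)=-\Omega\big(\eta T\ln^2(e/\eta)\big).
$$

It remains to verify (A.2).

Let $a_i=f(i)-f(i+1)$ and $P(m)=\sum_ia_if(i+m)$. With $m=t+1-s$, condition (A.2) reads

$$
\varepsilon\big(P(0)-P(m)\big)\le\ln^2(1+\min\{|m|,N\}).\tag{C.1}
$$

Since $f$ is even, $a_{-n}=-a_{n-1}$. Thus

$$
P(m)=\sum_{n=1}^Na_{n-1}\big(f(m+n-1)-f(m-n)\big).
$$

In particular, $P(1-m)=-P(m)$, and $P(m)=0$ for $m\ge2N$. For $m\ge1$, the inequality $\ln^2x-\ln^2y\le2\ln x\ln(x/y)$ for $x\ge y\ge1$ gives

$$
|P(m)|\le4\sum_{n\ge1}\frac{\ln^2(m+n)}n\,\ln\frac{m+n}{1+|m-n|}.
$$

Split this sum into three ranges.

- For $n\le m/2$, the last logarithm is at most $4n/m$.
- For $m/2<n<2m$, the last logarithms sum to $O(m)$.
- For $n\ge2m$, the last logarithm is at most $4m/n$.

Each range contributes $O(\ln^2(1+m))$. Hence $|P(m)|\le C\ln^2(1+\min\{m,N\})$ for $m\ge1$. Together with $P(1-m)=-P(m)$, this proves (C.1) for all $m\ne0$ once $\varepsilon$ is small. The case $m=0$ is trivial. ∎

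### C.2 The Simplex: Proof of Theorem 4.2

**Upper bound.** This is the standard path-length argument. Let the learner run agile OMD with step size $\gamma$ and regularizer $\psi(x)=2\sum_i(x_i+1/d)\ln(x_i+1/d)$. This function is $1$-strongly convex on $\Delta(d)$, and $B_\psi(\cdot,x)$ is $2\ln(d+1)$-Lipschitz in $\ell_1$. Sum (A.1) for the learner with $v=u_t$. Since the expert's path has length at most $\eta T$,

$$
\mathcal R_T(\mathcal M_\eta)\le\frac{2(2+\eta T)\ln(d+1)}\gamma+\frac{\gamma T}2 .
$$

Optimizing $\gamma$ gives $O(T\sqrt{\eta\ln d})$. The regret is also at most $2T$.

**The instance.** Let $A$ be a large constant and $k=\lceil A/\eta\rceil$. For $T\ge T_0$ we have $k\le T/2$ and $M:=\lfloor d/(T+k)\rfloor\ge d^{1/3}$. Name $(T+k)M$ of the coordinates $(i,a)$, with *position* $i\le T+k$ and *label* $a\le M$.

In round $t$, call position $i$ *past* if $i\le t$, *live* if $t<i\le t+k$, and *future* otherwise. A live coordinate $(i,a)$ has loss $\zeta_t(a)$, where the $\zeta_t(a)$ are independent and uniform on $\{0,1/4\}$. Every other coordinate has loss $1$.

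Given labels $a_1,\dots,a_{T+k}$, let $u_t$ be the uniform distribution on $\{(i,a_i):t\le i<t+k\}$.

**Lemma C.1.** *For all labels and all values of $\zeta$, the sequence $u_t$ is the trajectory of a full agile expert whose regularizer is $C^2$ and satisfies $\|\nabla\varphi\|_\infty\le C\ln d$ on $\Delta(d)$.*

We first deduce the lower bound. The gradient bound in the lemma implies $B_\varphi=O(\ln d)$. Every learner has expected loss at least $T/8$, and

$$
\langle\nabla_t,u_t\rangle\le\frac1k+\frac1k\sum_{i=t}^{t+k-1}\zeta_t(a_i).
$$

For $0\le r<\lfloor T/(2k)\rfloor$, give all positions in $(2kr,2kr+2k]$ the label that minimizes $\sum_{t=2kr+1}^{2kr+k}\zeta_t(a)$. During these $k$ rounds, $u_t$ uses only that label. Give the remaining positions label $1$. In all other rounds, $\zeta_t$ is independent of the labels. By Appendix A, the expected regret is at least

$$
cT\min\{1,\sqrt{\ln M/k}\}-T/k .
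$$

Since $k\ge A$ is large, this is $\Omega(T\min\{1,\sqrt{\eta\ln d}\})$. ∎

To prove Lemma C.1, we need a strongly convex function that is small on differences of the $u_t$. We build it from hypentropies at several scales.

**Lemma C.2.** *There is a convex $C^2$ function $\Psi$ on $\mathbb R^d$, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$, such that:*

1. *On $\{\|z\|_1\le2k\}$, it is $\frac1{18}$-strongly convex in $\ell_1$ and satisfies $\|\nabla\Psi\|_\infty\le2k\ln(1+4kd^2)$.*
2. *Let $m\ge1$ and $p=\min\{m,k\}$. If $z\in\{0,\pm1\}^d$ has at most $2p$ nonzero entries, all among the first $6m$ coordinates, then $\Psi(z)\le Cp^2(1+\ln(m/p))$.*

*Proof.* Let $h_\beta(x)=x\operatorname{arcsinh}(x/\beta)-\sqrt{x^2+\beta^2}+\beta$. It satisfies

$$
h_\beta(0)=h_\beta'(0)=0,\qquad h_\beta''(x)\ge\frac1{|x|+\beta},\qquad|h_\beta'(x)|\le\ln(1+2|x|/\beta).
$$

For each power of two $s$ with $1\le s\le k$, put $\beta_{s,n}=\min\{1,s^2/n^2\}$ and $H_s(z)=s^{-1}\sum_nh_{\beta_{s,n}}(z_n)$. Since $\sum_n\beta_{s,n}\le2s$, Cauchy–Schwarz and Taylor's formula give

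$$
\nabla^2H_s(z)[v,v]\ge\frac{\|v\|_1^2}{s(\|z\|_1+2s)},\qquad H_s(z)\ge\frac{\|z\|_1^2}{2s(\|z\|_1+2s)} .
$$

Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Define

$$
\Psi=H_1+\sum_ss^2\chi(H_s).
$$

Every summand is convex. If $\|z\|_1\le8$, then $H_1$ supplies strong convexity $1/10$. If $8<\|z\|_1\le2k$, choose $s$ with $8s\le\|z\|_1<16s$. Then $H_s(z)>2$, so this summand supplies $1/18$. The gradient bound follows from $0\le\chi'\le1$, $\beta_{s,n}\ge d^{-2}$ and $1+\sum_ss\le2k$.

For the second claim, $s\ge6m$ implies $H_s(z)\le(2p/s)\ln3<1$, so these summands vanish. Every remaining scale satisfies $s\le6p$ and

$$
s^2H_s(z)\le2ps\ln(108m^2/s^2).
$$

The case $s=1$ also bounds the term $H_1$. Summing over powers of two proves the claim. ∎

*Proof of Lemma C.1.* We prescribe vectors $\theta_t$ and then construct $\varphi$ with $\nabla\varphi(u_t)=\theta_t$. Put $\kappa=\eta k\in[A,A+1]$ and $H=8\kappa\ln d$. We identify the selected coordinate $(i,a_i)$ with its position $i$.

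*Step 1: the gradients.* Let $\mu_t=\langle\nabla_t,(u_t+u_{t+1})/2\rangle\in[0,1/2]$. On selected coordinates, define

$$
v_t(i)=\begin{cases}\mu_t-\nabla_t(i)&\text{if }i\le t+k,\\1&\text{if }i>t+k,\end{cases}
$$

and

$$
\vartheta_1(i)=-\eta(i-k-1)_+,\qquad\vartheta_{t+1}=\vartheta_t+\eta v_t,\qquad\theta_t(i)=\max\{\vartheta_t(i),-H\}.
$$

On any other coordinate, let $\theta_t$ be $\eta$ times the number of earlier rounds in which it was live.

Past positions share one value of $v_t$, which lies in $[-1,-1/2]$. Live positions have $|v_t|\le1/2$ and exceed the past value by at least $3/4$. A position has $\vartheta=0$ in its first live round, and it is live for at most $k$ rounds. Hence $|\vartheta_t(i)|\le\kappa/2$ for $i-k\le t\le i$, and $\|\theta_t\|_\infty\le H$.

Checking each type of coordinate gives

$$
\theta_{t+1}-\theta_t+\eta\nabla_t\ge\eta\mu_t\mathbf 1,\qquad\text{with equality on }\operatorname{supp}u_{t+1}.
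$$

This is the optimality condition of the agile update on $\Delta(d)$. So any regularizer with $\nabla\varphi(u_t)=\theta_t$ for all $t$ generates the sequence $u_t$.

*Step 2: a margin.* For $s\ne t$, put $m=|s-t|$ and $y=m/k$. We claim that

$$
\langle\theta_s-\theta_t,u_s\rangle\ge A\min\Big\{\tfrac3{16}\,y\min\{y,1\},\ 2\ln d\Big\}.\tag{C.2}
$$

By the choice of $\mu_r$, we have $\langle v_r,u_r+u_{r+1}\rangle=0$.

For $r\ge s$, both $u_r-u_s$ and $u_{r+1}-u_s$ take mass only from past positions. The latter moves mass $\min\{r+1-s,k\}/k$ to live positions. Hence

$$
-\langle v_r,u_s\rangle=\tfrac12\langle v_r,u_r-u_s\rangle+\tfrac12\langle v_r,u_{r+1}-u_s\rangle\ge\frac{3\min\{r+1-s,k\}}{8k}.
$$

For $r<s$, the difference $u_s-u_{r+1}$ moves mass $\min\{s-r-1,k\}/k$ from live to future positions. Hence

$$
\langle v_r,u_s\rangle=\langle v_r,u_s-u_{r+1}\rangle+\tfrac12\langle v_r,u_{r+1}-u_r\rangle\ge\frac{3\min\{s-r,k\}}{8k}.
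$$

Summing over the rounds between $s$ and $t$ gives, in both cases,

$$
\langle\vartheta_s-\vartheta_t,u_s\rangle\ge\frac{3\eta}{8k}\sum_{n=1}^m\min\{n,k\}\ge\frac{3\kappa}{16}\,y\min\{y,1\}.
$$

This proves (C.2) unless $\vartheta_t(i)<-H$ for some $i\in\operatorname{supp}u_s$.

In that case, $|v_r(i)|\le1$ implies $\eta m\ge H-\kappa/2$. Every position in $\operatorname{supp}u_s$ is past (if $t>s$) or future (if $t<s$) in at least $m-k$ of the rounds between $s$ and $t$. So on this support, $\vartheta_t\le\kappa-\eta m/2$, and thus $\theta_t\le5\kappa/4-H/2$. The left side of (C.2) is then at least $H/2-7\kappa/4\ge2A\ln d$.

*Step 3: the regularizer.* For each $t$, let the permutation $\Pi_t$ list the selected coordinates first, in order of distance from $\{t,t+k\}$. Define

$$
\varphi_t(x)=\langle\theta_t,x\rangle+\frac{18}{k^2}\,\Psi\big(k\,\Pi_t(x-u_t)\big).
$$

By Lemma C.2, $\varphi_t$ is $1$-strongly convex on $\Delta(d)$, with $\nabla\varphi_t(u_t)=\theta_t$ and $\|\nabla\varphi_t\|_\infty=O(\ln d)$ there.

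The vector $k(u_s-u_t)$ has $2\min\{m,k\}$ nonzero entries, each equal to $\pm1$. They all lie within distance $m$ of $\{t,t+k\}$, and there are at most $6m$ such positions. Therefore

$$
\varphi_s(u_s)-\varphi_t(u_s)\ge\langle\theta_s-\theta_t,u_s\rangle-C\min\{y,1\}^2\big(1+(\ln y)_+\big),
$$

where $C$ does not depend on $A$. For $1\le y\le T$, we have $1+\ln y\le\min\{y,2\ln d\}$. So for large $A$, (C.2) makes the right side positive for all $s\ne t$.

Choose $\varepsilon>0$ smaller than half of each of these finitely many margins. Let $U_1,\dots,U_{T+1}$ be independent, with a smooth symmetric density supported in $[-1,1]$, and set

$$
\varphi(x)=\mathbb E\max_t\big(\varphi_t(x)+\varepsilon U_t\big).
$$

This is a smooth function of $(\varphi_t(x))_t$, so it is $C^2$. Maxima and averages preserve both strong convexity and the gradient bound. Near $u_s$, the maximum is always attained at $t=s$. Thus $\varphi=\varphi_s$ there, and $\nabla\varphi(u_s)=\theta_s$. ∎

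### C.3 A Subset of the Ball: Proof of Proposition 4.4

We use a Fourier variant of the classical logarithmic factorization of triangular matrices [14]. Let $N=\lceil A\eta^{-1}\ln(e/\eta)\rceil$ and $Z=1+\ln N$. For large constants $A$ and $T_0$, we have $32Z/\eta\le N\le T$.

Regard complex $L^2([-\pi,\pi],d\omega/2\pi)$ as a real Hilbert space. The function $\rho(\omega)=\min\{N,\pi/|\omega|\}$ has integral $Z$. The Fejér kernel $F(\omega)=\sum_m(N-|m|)_+e^{im\omega}$ satisfies $0\le F\le\rho^2$. For $t\le T+1$, define

$$
\gamma_t=e^{it\omega}\sqrt{\rho/Z},\qquad p_t=\frac{e^{it\omega}F}{4N\sqrt{\rho Z}} .
$$

Using $\rho\le N$ and $|\omega|\rho\le\pi$, we get

$$
|\gamma_t|=1,\qquad|p_t|\le\frac14,\qquad|p_{t+1}-p_t|\le\frac1N,\qquad\langle\gamma_t,p_s\rangle=\frac{(N-|t-s|)_+}{4NZ}.
$$

These vectors span at most $2T+2$ dimensions. With independent uniform signs $\sigma_t$, set

$$
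\mathcal D=\operatorname{conv}\{p_t\}\times[-\tfrac14,\tfrac14],\qquad\nabla_t=-\frac12\Big(\gamma_{t+1},\frac{\sigma_t}{8Z}\Big).
$$

Take any $y_t\in[-1/4,1/4]$ with $|y_{t+1}-y_t|\le1/N$, and put $u_t=(p_t,y_t)$. With $a=\min\{|t+1-s|/N,1\}$, both components of $u_{t+1}-u_s$ have norm at most $a$. Hence

$$
-\eta\langle\nabla_t,u_{t+1}-u_s\rangle\ge\frac{\eta a}{16Z}\ge\frac{2a}N\ge\langle u_{t+1}-u_t,u_{t+1}-u_s\rangle .
$$

By (A.2), every such sequence is the trajectory of an expert.

On each complete block of $N$ rounds, take $y_{rN+i}=\pm\min\{i,N-i\}/(2N)$ for $1\le i\le N$, choosing the sign of the block in hindsight. Set $y_t=0$ afterwards. By Khintchine's inequality, the expert gains $\Omega(\sqrt N/Z)$ per block in expectation in the last coordinate, where the learner's expected gain is zero. In the other coordinates, no point of $\mathcal D$ beats $u_t$ by more than $1/(8NZ)$ in round $t$. The expected regret is therefore at least

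$$
\frac{cT}{Z\sqrt N}-\frac T{8NZ}=\Omega\Big(\frac{T\sqrt\eta}{\ln^{3/2}(e/\eta)}\Big),
$$

since $N\ge A$ is large. ∎
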